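\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mbI}{\mathbb{I}}
\newcommand{\sS}{{\sf S}}
\newcommand{\sd}{{\sf d}}
\newcommand{\sfm}{{\sf m}}
\newcommand{\cc}{{\sf c}}
\newcommand{\CC}{{\sf C}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\mK}{{\mathcal K}}
\newcommand{\mF}{{\mathcal F}}
\newcommand{\mG}{{\mathcal G}}
\newcommand{\mH}{{\mathcal H}}
\newcommand{\mA}{{\mathcal A}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newcommand{\prf}{\noindent\textbf{Proof.} }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Identifiability and a Bernstein--von Mises theorem for\\ partially observed stochastic multicellular clocks}
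\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic model of coupled repressilators that Mari\~no, M\'iguez and Zaikin introduced for Bayesian parameter estimation. One of the seven species in each cell is observed, in Gaussian noise and at an arbitrary fixed sampling interval, and four parameters are unknown. We prove that, at every point of the parameter set, these parameters are identifiable, the Fisher information is nonsingular and the posterior distribution is asymptotically normal. We assume that the data come from the stochastic differential equations, that all other constants are known and positive, and that the noise intensity of the protein {\sf TetR} does not exceed that of its mRNA. Identifiability holds because rare excursions caused by the multiplicative noise reproduce gene knockout experiments. Asymptotic normality follows from a general theorem: a state space model with an ergodic hidden chain, positive observation densities, transitions that are differentiable in quadratic mean and a regular initial law is locally asymptotically normal. This theorem needs no compactness, no mixing rate and no rate of filter stability.
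\end{abstract}

\noindent{\bf Keywords:} repressilator; state space models; identifiability; local asymptotic normality; Bernstein--von Mises theorem.

\section{Introduction}

The repressilator \cite{EL} is a synthetic clock made of three genes that repress each other in a cycle. When several cells that carry it exchange a signalling molecule, the population can synchronise or display complex dynamics \cite{GES,Ullner}. Models of such networks have to be calibrated from a few noisy reporters. Mari\~no, M\'iguez and Zaikin \cite{MMZ} proposed a version driven by multiplicative noise and used an iterative importance sampler to approximate the posterior distribution of four parameters, given sampled measurements of one mRNA species per cell. They proved that the sampler converges to the posterior for a fixed data set (see also \cite{MMV}).

That analysis leaves open whether the posterior itself finds the parameters. In the simulations of \cite{MMZ} the posterior mode misses the Hill coefficient and the likelihood is nearly flat in the transcription rate. This may be due to a short record, or to directions in parameter space about which the reporters carry no information.

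Existing theory does not decide the matter, for two reasons. First, local asymptotic normality (LAN) and the asymptotic normality of estimators are known for hidden chains on a finite set \cite{BR,BRR,dGS} and for chains whose transition densities are uniformly bounded above and below \cite{JP,DMR}. The proofs use exponential forgetting of the filter and its derivatives. These conditions fail for a diffusion on an unbounded space. For general chains of this kind, the results that we know give consistency without a rate \cite{DMOH,DOR}. Second, the general results either assume identifiability or hold up to equivalence of parameters. Noise is known to help in the identification of gene networks \cite{Munsky}, but the available analyses rely on moment equations or on the linear noise approximation \cite{Browning,Komorowski}. Schwank and Drton \cite{SD} obtain local identifiability for a three-variable stochastic repressilator from the joint stationary density of all its variables. In the model of \cite{MMZ}, six variables out of seven are hidden, the moment equations do not close and the sampling interval is fixed.

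In this paper we address both difficulties.
\begin{itemize}
\item[(i)] We prove LAN for every state space model with a hidden chain that is ergodic in total variation, positive observation densities, transitions that are differentiable in quadratic mean and a regular initial law (Theorem \ref{thLAN}). Uniform geometric ergodicity and an identifiability condition then give a Bernstein--von Mises theorem (Theorem \ref{thBvM}). To our knowledge, neither result was available in this generality.
\item[(ii)] We prove that the four parameters of \cite{MMZ} are identifiable, both globally and to first order, for every sampling interval and any number $N\ge2$ of cells, all of them observed (Theorem \ref{thId}). The other constants are known and positive, and two noise intensities satisfy an inequality that holds in \cite{MMZ}.
\end{itemize}
It follows that, for $R$ observations generated by the stochastic model, the posterior is asymptotically Gaussian with width $R^{-1/2}$ and the posterior mean is efficient (Theorem \ref{thMain}).

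For (i) we reveal the hidden state once every $K$ steps. This yields a Markov model, for which LAN is classical. We then show that the revealed states carry a vanishing share of the information as $K$ grows. The device resembles Birch's bounds on entropy rates \cite{Birch}, and the passage to the observed model is in the spirit of Le Cam and Yang \cite{LY}. The essential input is van Handel's theorem on conditional ergodicity \cite{vH}.

For (ii) we use the power-law tails created by multiplicative noise. After a very high reading of the reporter, the next gene in the cycle stays repressed for a long time. After a very low reading, it stays fully active. In both cases the feedback loop is cut. The law of the passive observations therefore determines the outcome of certain knockout experiments, and these can be analysed. The idea that extreme events act as interventions appears, for linear acyclic models, in \cite{Gnecco}.

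Section \ref{sModel} describes the model. Section \ref{sGeneral} contains the results on general state space models and can be read independently. The network is analysed in Section \ref{sAnalysis}, and Section \ref{sConclusion} concludes.

\section{Intercellular network model}\label{sModel}

\subsection{Coupled stochastic repressilators}

There are $N\ge2$ cells. Cell $i$ contains three mRNA species $a_i,b_i,c_i$, the corresponding proteins $A_i,B_i,C_i$ and an autoinducer $S_i$. Let
$$H(x)=\frac{\alpha}{1+x^\sfm},\qquad \bar S=\frac1N\sum_{i=1}^NS_i.$$
The model of \cite{MMZ}, where $N=2$, is the system of It\^o equations
\begin{equation}\label{eqSDE}
\begin{aligned}
\sd a_i&=(H(C_i)-a_i)\sd t+\sigma_aa_i\sd W^a_i, &\sd A_i&=\beta(a_i-A_i)\sd t+\sigma_AA_i\sd W^A_i,\\
\sd b_i&=(H(A_i)-b_i)\sd t+\sigma_bb_i\sd W^b_i, &\sd B_i&=\beta_b(b_i-B_i)\sd t+\sigma_BB_i\sd W^B_i,\\
\sd c_i&=\Big(H(B_i)+\tfrac{\kappa S_i}{1+S_i}-c_i\Big)\sd t+\sigma_cc_i\sd W^c_i, &\sd C_i&=\beta_c(c_i-C_i)\sd t+\sigma_CC_i\sd W^C_i,
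\end{aligned}
\end{equation}
\begin{equation}\label{eqS}
\sd S_i=\big(k_{s1}B_i-(k_{s0}+\eta)S_i+\eta Q\bar S\big)\sd t+\sigma_SS_i\sd W^S_i,
\end{equation}
driven by independent Wiener processes. Our $\beta$ is denoted $\beta_a$ in \cite{MMZ}. As in that paper, the unknown parameter is
$$\theta=(Q,\sfm,\alpha,\beta)\in\sS=(0,1)\times(1,5)\times(50,300)\times(0,1).$$
The constants $\beta_b,\beta_c,\kappa,k_{s0},k_{s1},\eta$ and the seven noise intensities are known and strictly positive. They are otherwise arbitrary, except that
\begin{equation}\label{eqNoise}
\sigma_A\le\sigma_a.
\end{equation}
In the stochastic simulations of \cite{MMZ} all the noise intensities are equal.

\subsection{Observations and posterior distribution}

Let $\Delta>0$ and $\sigma_y>0$ be arbitrary and known. The data are
\begin{equation}\label{eqObs}
\by_n=[a_1(n\Delta),\ldots,a_N(n\Delta)]^\top+\sigma_y\boldsymbol\epsilon_n,\qquad n=1,\ldots,R,
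\end{equation}
where the $\boldsymbol\epsilon_n$ are independent standard Gaussian vectors. The initial state has a known density on $(0,\infty)^{7N}$ with a finite moment of some positive order. The true parameter is $\theta_*=(Q_*,\sfm_*,\alpha_*,\beta_*)\in\sS$. The prior density $p_0$ is bounded, vanishes outside $\sS$, and is continuous and positive at $\theta_*$. The uniform prior of \cite{MMZ} is an example.

We write $\ell_R(\theta)$ for the likelihood of $\by_{1:R}$, $p_\by(\sd\theta)\propto\ell_R(\theta)p_0(\theta)\sd\theta$ for the posterior and $\hat\theta_R$ for its mean. The total variation norm of a measure is denoted $\|\cdot\|$. The symbols $\cc$ and $\CC$ stand for positive constants that may change from line to line.

\section{General state space models}\label{sGeneral}

In this section $\bx_n$ is a Markov chain on a Polish space, with kernel $\mK_\theta$ and initial law $\nu_\theta$. Given the chain, the observations $\by_n$ are independent, take values in a Polish space and have densities $l_\theta(\cdot|\bx_n)$ with respect to a fixed $\sigma$-finite measure. The parameter ranges over a compact set $\Theta\subset\Real^d$, and $\theta_*$ is an interior point. The law of the model is $\mbP_\theta$.

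\subsection{Assumptions and a preliminary result}

\begin{assumption}\label{A1}
The kernel $\mK_{\theta_*}$ has an invariant law $\pi$, and $\|\mK^n_{\theta_*}(\cdot|\bx)-\pi\|\to0$ for $\pi$-almost every $\bx$. Moreover, $\nu_{\theta_*}\ll\pi$ and $\|\nu_\theta-\nu_{\theta_*}\|\to0$ as $\theta\to\theta_*$.
\end{assumption}

\begin{assumption}\label{A2}
The densities $l_\theta(\by|\bx)$ are strictly positive.
\end{assumption}

The symbols $\mbP$ and $\mbE$ without a subscript refer to the two-sided stationary model with parameter $\theta_*$.

\begin{assumption}\label{A3}
For small $h$, the law of $(\bx_n,\by_n)$ given $\bx_{n-1}$ under $\theta_*+h$ has a density $r_{h,n}$ with respect to the same law under $\theta_*$. There is a square integrable $s_n=s(\bx_{n-1},\bx_n,\by_n)\in\Real^d$ such that, for each $K\ge1$ and with $U_K=s_1+\cdots+s_K$,
$$\mbE\Big(\prod_{n=1}^Kr_{h,n}^{1/2}-1-\tfrac12h^\top U_K\Big)^2=o(|h|^2).$$
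\end{assumption}

A.\ref{A3} is differentiability in quadratic mean (DQM) of the \emph{fully observed} model. It implies that $U_K$ is a martingale. We use two published facts.
\begin{itemize}
\item[(F1)] If a family of laws is DQM, so is the family of laws of any statistic. The new score is the conditional expectation of the old one given the statistic (\cite{LY}; \cite[Proposition A.5.5]{BKRW}).
\item[(F2)] Let $\mF_j=\sigma(\by_n,n\ge0;\ \bx_n,n\ge j)$. For a stationary model with the ergodicity property in A.\ref{A1} and positive observation densities, $\bigcap_j\mF_j=\sigma(\by_n,n\ge0)$ up to null sets \cite[Theorem 4.2]{vH}.
\end{itemize}

The next lemma shows that the two end states of a long record say almost nothing about the score.

\begin{lemma}\label{lmEnds}
If A.\ref{A1}--A.\ref{A3} hold, then $\mbE\big|\mbE[U_R|\bx_0,\by_{0:R},\bx_R]-\mbE[U_R|\by_{0:R}]\big|^2=o(R)$.
\end{lemma}

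\prf Let $\mu_j=\mbP(\bx_0\in\cdot\,|\mF_j)$. We first show that
$$\delta_j=\mbE\|\mu_j-\mbP(\bx_0\in\cdot\,|\by_{0:j})\|\to0.$$
Fix $i$, and let $O_i$ be a $\pi\otimes\pi$-null set that carries the singular part of the law of $(\bx_0,\bx_i)$. By A.\ref{A1}, $\mbP((\bx_0,\bx_i)\in O_i)\to0$ as $i\to\infty$. The Markov property and Bayes' formula give $\mu_i\ll\mbP(\bx_0\in\cdot\,|\bx_i)$. Hence $\mbP(\bx_0\in\cdot\,,(\bx_0,\bx_i)\notin O_i|\mF_i)$ has a density with respect to $\pi$, which is an integrable random element of $L^1(\pi)$. By (F2) and martingale convergence in this separable Banach space, its conditional expectations given $\mF_j$ and given $\by_{0:j}$ converge in mean to the same limit. Thus $\limsup_j\delta_j\le2\mbP((\bx_0,\bx_i)\in O_i)$ for every $i$, and $\delta_j\to0$.

Now let $\sigma(\by_{0:j})\subset\mH\subset\mF_j$ and $\mu_\mH=\mbP(\bx_0\in\cdot\,|\mH)$. Then $\mbE\|\mu_j-\mu_\mH\|\le2\delta_j$. Let $F$ be $\mF_j$-measurable, let $f$ be a function of $\bx_0$ that depends measurably on $\mH$, and suppose that $|F|,|f|\le1$. Then
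$$\mbE\big[f(\bx_0)(F-\mbE[F|\mH])\big]=\mbE\Big[(F-\mbE[F|\mH])\int f\,\sd(\mu_j-\mu_\mH)\Big]\le4\delta_j.$$
Taking the supremum over $f$ we obtain
\begin{equation}\label{eqRemove}
\mbE\big|\mbE[F|\mH,\bx_0]-\mbE[F|\mH]\big|\le4\delta_j.
\end{equation}

The ergodicity in A.\ref{A1} is equivalent to the convergence of the law of $(\bx_0,\bx_n)$ to $\pi\otimes\pi$ in total variation. It is therefore preserved by time reversal, and so is \eqref{eqRemove}. Take $j=\lfloor\sqrt R\rfloor$ and let $F$ be a component of $(U_{R-j}-U_j)/\sqrt R$, truncated at a fixed level. By \eqref{eqRemove} with $\mH=\sigma(\by_{0:R},\bx_R)$, we can remove $\bx_0$ from the conditioning at a vanishing cost in $L^1$, and hence in $L^2$. The reversed inequality then removes $\bx_R$.

The $2j$ omitted terms contribute $o(\sqrt R)$ in $L^2$. Finally, $|U_R|^2/R$ is uniformly integrable, by the martingale central limit theorem and the identity $\mbE|U_R|^2=R\,\mbE|s_1|^2$. So the truncation can be removed. \qed

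\subsection{Local asymptotic normality}

Define
$$\Xi_R=\frac{\mbE[U_R|\by_{1:R}]}{\sqrt R},\qquad\Lambda_R(h)=\frac{\ell_R(\theta_*+h/\sqrt R)}{\ell_R(\theta_*)},$$
and let $\bJ_K$ be the covariance matrix of $\mbE[U_K|\bx_0,\by_{1:K},\bx_K]$.

\begin{theorem}\label{thLAN}
Assume that A.\ref{A1}--A.\ref{A3} hold. Then the limit $\bI=\lim_K\bJ_K/K$ exists. Under $\mbP_{\theta_*}$, $\Xi_R$ converges in law to $N(0,\bI)$ and, for every $h\in\Real^d$,
$$\log\Lambda_R(h)=h^\top\Xi_R-\tfrac12h^\top\bI h+o_P(1).$$
The sequence $\Lambda_R(h)$ is uniformly integrable.
\end{theorem}

\prf {\it Step 1: the information.} Given the states at the ends of consecutive time blocks, the blocks are independent. Hence $\mbE[U_{K+K'}|\bx_0,\bx_K,\bx_{K+K'},\by_{1:K+K'}]$ is a sum of two martingale differences, with covariances $\bJ_K$ and $\bJ_{K'}$. Dropping $\bx_K$ from the conditioning reduces the covariance, so $\bJ_{K+K'}\preceq\bJ_K+\bJ_{K'}$. Subadditivity of each quadratic form shows that $\bI$ exists.

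Fix $K$. Let $\mG$ be generated by $\by_{1:R}$, the states $\bx_0,\bx_K,\bx_{2K},\ldots$ up to time $R$, and all the states in the last incomplete block. Put $\Xi_R^K=\mbE[U_R|\mG]/\sqrt R$. Apart from the last block, this is a normalised sum of stationary ergodic martingale differences with covariance $\bJ_K$. So $\mbE|\Xi^K_R|^2\to{\rm tr}\,\bJ_K/K$, and $\Xi_R^K$ converges in law to $N(0,\bJ_K/K)$.

By stationarity, $\mbE[U_R-s_1|\by_{1:R}]$ has the law of $\mbE[U_{R-1}|\by_{0:R-1}]$. By Lemma \ref{lmEnds}, the second moment of the latter is ${\rm tr}\,\bJ_{R-1}+o(R)$. Hence $\mbE|\Xi_R|^2\to{\rm tr}\,\bI$. Since $\Xi_R$ is an orthogonal projection of $\Xi^K_R$,
\begin{equation}\label{eqPyth}
\lim_{R\to\infty}\mbE|\Xi_R^K-\Xi_R|^2={\rm tr}(\bJ_K/K-\bI),
\end{equation}
and the right hand side vanishes as $K\to\infty$.

{\it Step 2: the model with revealed states.} Let $L_R=\prod_{n\le R}r_{h/\sqrt R,n}$ and $L_R^K=\mbE[L_R|\mG]$. Up to a last factor that tends to one, $L^K_R=\prod_b(1+w_b)^2$, where $(1+w_b)^2$ is the likelihood ratio of the observations and final state of block $b$, given its initial state. By A.\ref{A3} and (F1), $w_b$ equals $h^\top/(2\sqrt R)$ times the $b$-th martingale difference of Step 1, up to $o(R^{-1/2})$ in $L^2$. Since $(1+w_b)^2$ has conditional mean one given the earlier blocks, $w_b+w_b^2/2$ has conditional mean zero. Centring $w_b$ and using the ergodic theorem, we find that
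$$\sum_bw_b=\tfrac12h^\top\Xi^K_R-\frac{h^\top\bJ_Kh}{8K}+o_P(1),\qquad\sum_bw_b^2=\frac{h^\top\bJ_Kh}{4K}+o_P(1),\qquad\max_b|w_b|=o_P(1).$$
Therefore
\begin{equation}\label{eqLANK}
\log L_R^K=h^\top\Xi_R^K-\frac{h^\top\bJ_Kh}{2K}+o_P(1).
\end{equation}
For $K=1$ this shows that $L_R$ converges in law to a variable of mean one. As $\mbE L_R=1$, the sequence $L_R$ is uniformly integrable.

{\it Step 3: the observed model.} The density of $\mbP_{\theta_*}$ with respect to $\mbP$ is a function of $\bx_0$. Conditional expectations given $\mG$ are thus the same under both laws, and convergence in probability carries over to $\mbP_{\theta_*}$. So does the limit law of $\Xi^K_R$, because the law of $\bx_n$ tends to $\pi$ in total variation. By \eqref{eqPyth}, $\Xi_R$ converges in law to $N(0,\bI)$. Truncating the density and using $\mbE[L_R|\bx_0]=1$, we see that $L_R$ is also uniformly integrable under $\mbP_{\theta_*}$.

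Let $\Lambda_R^0(h)=\exp(h^\top\Xi_R-\frac12h^\top\bI h)$, a function of $\by_{1:R}$. By \eqref{eqPyth} and \eqref{eqLANK}, for each $t>0$,
$$\lim_{K\to\infty}\limsup_{R\to\infty}\mbE_{\theta_*}\big|L_R^K\wedge t-\Lambda_R^0(h)\wedge t\big|=0.$$
For every $K$, the ratio $\Lambda_R(h)$ differs from $\mbE_{\theta_*}[L^K_R|\by_{1:R}]$ by at most $\|\nu_{\theta_*+h/\sqrt R}-\nu_{\theta_*}\|$ in $L^1$. It follows that
$$\limsup_{R\to\infty}\mbE_{\theta_*}\big|\Lambda_R(h)-\Lambda^0_R(h)\wedge t\big|\le\sup_R\mbE_{\theta_*}(L_R-t)^+.$$
The right hand side vanishes as $t\to\infty$, and $\log\Lambda^0_R(h)$ is bounded in probability. This proves the expansion and the uniform integrability. \qed

\subsection{Asymptotic normality of the posterior}

To control distant parameter values we need two more assumptions.

\begin{assumption}\label{A4}
There are a finite function $V\ge1$ and laws $\pi_\theta$ such that $\|\mK_\theta^n(\cdot|\bx)-\pi_\theta\|\le\CC e^{-\cc n}V(\bx)$ for all $\theta\in\Theta$, $\bx$ and $n$. Moreover, $\sup_\theta\pi_\theta(V)<\infty$ and $\int\nu_\theta(V)p_0(\theta)\sd\theta<\infty$.
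\end{assumption}

\begin{assumption}\label{A5}
There is a bounded vector-valued function $f$ of finitely many consecutive observations whose stationary mean $\bar f(\theta)$ satisfies $|\bar f(\theta)-\bar f(\theta_*)|\ge\cc|\theta-\theta_*|$ on $\Theta$.
\end{assumption}

\begin{theorem}\label{thBvM}
Assume that A.\ref{A1}--A.\ref{A5} hold, and that the prior density $p_0$ is bounded on $\Theta$, and continuous and positive at $\theta_*$. Then $\bI$ is positive definite and, under $\mbP_{\theta_*}$,
$$\sqrt R(\hat\theta_R-\theta_*)=\bI^{-1}\Xi_R+o_P(1),\qquad\big\|p_\by-N(\hat\theta_R,\bI^{-1}/R)\big\|=o_P(1).$$
\end{theorem}

\prf We follow Le Cam's testing argument \cite[Chapter 10]{vdV}. Let $f_R$ be the average of $f$ over the second half of the record, and let $O_R=\{\sqrt R|f_R-\bar f(\theta_*)|\le t\}$. By A.\ref{A4}, the stationary models are strongly mixing at a uniform exponential rate. A centred sum of $R$ bounded terms of such a sequence has $p$-th moment $O(R^{p/2})$ for every $p>2$ \cite{Yokoyama}. Under $\mbP_\theta$, the second half of the record is within $\nu_\theta(2\wedge\CC e^{-\cc R}V)$ of stationarity in total variation.

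Thus $\liminf_R\mbP_{\theta_*}(O_R)$ is close to one if $t$ is large. For $\theta=\theta_*+h/\sqrt R$ with $|h|\ge\CC t$, A.\ref{A5} and Markov's inequality give
\begin{equation}\label{eqTest}
\mbE_{\theta_*}[\mbI_{O_R}\Lambda_R(h)]=\mbP_\theta(O_R)\le\CC|h|^{-d-2}+\nu_\theta(2\wedge\CC e^{-\cc R}V).
\end{equation}
If $h^\top\bI h=0$, Theorem \ref{thLAN} gives $\Lambda_R(h)\to1$ in $L^1$. For large $|h|$ this contradicts \eqref{eqTest}, whose last term vanishes by A.\ref{A1}. So $\bI$ is positive definite.

We claim that
$$\int(1+|h|)\,\big|\Lambda_R(h)p_0(\theta_*+h/\sqrt R)-\Lambda_R^0(h)p_0(\theta_*)\big|\,\sd h=o_P(1).$$
We may restrict attention to the event $O_R\cap\{|\Xi_R|\le t\}$. On any ball in $h$, the expectation of the integrand is bounded and tends to zero pointwise, by Theorem \ref{thLAN}. Outside a large ball, the term with $\Lambda_R$ is small by \eqref{eqTest} and A.\ref{A4}, and the term with $\Lambda^0_R$ is a Gaussian tail. This proves the claim. After normalisation, the posterior of $h$ approaches $N(\bI^{-1}\Xi_R,\bI^{-1})$ in total variation and in its first moment. Both conclusions follow. \qed

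\section{Analysis of the network model}\label{sAnalysis}

We now verify A.\ref{A1}--A.\ref{A5} for the model of Section \ref{sModel}. Most of the work concerns A.\ref{A5}.

\subsection{Notation}

We replace $A_i$ by $D_i=A_i/\beta$. The model then extends to the closed box $\Theta=\bar\sS$. Every coordinate $x_k$ of the state $x$ satisfies $\sd x_k=(p_k-\gamma_kx_k)\sd t+\sigma_kx_k\sd W_k$, with the following production and degradation rates:
$$\begin{array}{c|ccccccc}
x_k&a_i&b_i&c_i&D_i&B_i&C_i&S_i\\\hline
p_k&H(C_i)&H(\beta D_i)&H(B_i)+\frac{\kappa S_i}{1+S_i}&a_i&\beta_bb_i&\beta_cc_i&k_{s1}B_i+\eta Q\bar S\\
\gamma_k&1&1&1&\beta&\beta_b&\beta_c&k_{s0}+\eta
\end{array}$$
The coefficients are globally Lipschitz on the positive orthant, and
\begin{equation}\label{eqVoC}
x_k(t)=G_k(s,t)x_k(s)+\int_s^tG_k(s',t)p_k(s')\sd s',\qquad G_k(s,t)=e^{-\rho_k(t-s)+\sigma_k(W_k(t)-W_k(s))},
\end{equation}
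where $\rho_k=\gamma_k+\sigma_k^2/2$. In particular, solutions stay positive. We take $W_k(0)=0$. Note that $\mbE G_k(s,t)=e^{-\gamma_k(t-s)}$. We write $\rho_a$, $\rho_A(\beta)$ and $\rho_C$ for the rates of $a_i$, $D_i$ and $C_i$. Condition \eqref{eqNoise} gives $\rho_A(\beta)\le\rho_a$, with strict inequality for $\beta<1$.

The productions of $a_i,b_i,c_i$ are bounded. Since $k_{s0}>0$ and $Q\le1$, the means of all coordinates other than the $D_i$ solve a stable linear system with bounded inputs. If $\beta>0$, the $D_i$ can be included.

In logarithmic coordinates, $x$ is a nondegenerate Brownian motion plus a drift that is continuous in $(\theta,x)$, and it does not explode. By Girsanov's theorem, the laws of the path on $[0,T]$ from a given point are equivalent for all $\theta\in\Theta$. By Scheff\'e's lemma they depend continuously on $\theta$ in total variation.

\subsection{Preliminary results}

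Let $V(x)=1+\sum_kx_k^\epsilon$, where $\epsilon\in(0,1/4]$ is so small that the initial law has a moment of order $\epsilon$.

\begin{lemma}\label{lmErg}
The chain $\bx_n=x(n\Delta)$ satisfies A.\ref{A1} and A.\ref{A4}. Moreover, $\mK_\theta V^2\le\CC V^2$, $\sup_\theta\pi_\theta(V^2)<\infty$, and $\theta\mapsto\pi_\theta$ is continuous in total variation on $\Theta$.
\end{lemma}

\prf We first show that, uniformly on $\Theta$,
\begin{equation}\label{eqDrift}
\mbE_\theta[V(x(t))|x(0)]\le\CC e^{-\cc t}V(x(0))+\CC.
\end{equation}
For coordinates other than $D_i$, this follows from the bound on the means and Jensen's inequality. For $D_i$, split the integral in \eqref{eqVoC} into unit intervals and use the subadditivity of $x^\epsilon$, together with $\mbE G_{D_i}(s,t)^\epsilon\le e^{-\epsilon(1-\epsilon)\sigma_A^2(t-s)/2}$. The same argument applies to $V^2$.

Fix $t>0$ and a sublevel set of $V$, and start in that set. On the event that all $|W_k|\le1$ on $[0,t/2]$, Eq.~\eqref{eqVoC} bounds all coordinates from above. It then gives lower bounds for the mRNAs, the proteins and the $S_i$, in this order. So $x(t/2)$ lies in a fixed compact subset of the open orthant. From there, the transition density over time $t/2$ is bounded below on a fixed ball, because the drift in logarithmic coordinates is locally bounded, uniformly in $\theta$. Harris' theorem \cite{HM}, applied to a power of $\mK_\theta$ for which \eqref{eqDrift} is a contraction, gives the geometric bound in A.\ref{A4}.

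The law $\pi_\theta$ is a uniform limit of laws that are continuous in $\theta$, so it is continuous. It is equivalent to Lebesgue measure, as the transition laws are. Finally, $\nu_\theta$ is the image of a fixed density under $A_i\mapsto A_i/\beta$. So it is continuous at $\theta_*$ in total variation, and $\nu_\theta(V)\le\CC\beta^{-\epsilon}$ is integrable. On the prior-null face $\beta=0$, $\nu_\theta$ can be chosen arbitrarily. \qed

From now on we use two-sided stationary solutions. For these, \eqref{eqVoC} holds with $s=-\infty$ and without the first term. Let $\tau(t)$ be the largest $\tau\le1$ such that
$$\sigma_k|W_k(t)-W_k(s)|\le1\quad\mbox{for all $s\in[t-5\tau,t]$ and all $k$.}$$
Define $\tau_i(t)$ in the same way, using only the coordinates $D_i,b_i,B_i,S_i$. Both $1/\tau$ and $1/\tau_i$ have exponential tails.

\begin{lemma}\label{lmRatio}
At every time, and uniformly on $\Theta$, the stationary solution satisfies
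$$a_i\ge\cc\tau H(C_i),\quad c_i\ge\cc\tau H(B_i),\quad b_i\ge\cc\tau_iH(\beta D_i),\quad S_i\ge\cc\tau_iB_i,\quad S_i\ge\cc Q\tau\bar S.$$
\end{lemma}

\prf On $[t-5\tau,t]$ all the $G_k$ lie between two positive constants. So $x_k(s)\le\CC x_k(s')$ for $s\le s'$ in this interval. As $H(\CC x)\ge\CC^{-5}H(x)$ for $\CC\ge1$, the value of each Hill term at $s$ is at least $\cc$ times its value at $s'$. Integrating in \eqref{eqVoC} over an interval of length $\tau$ gives the first three bounds, with $\tau$, at every time in $[t-4\tau,t]$.

For $s\le s'$ in $[t-4\tau,t]$ we get $b_i(s')\le\CC b_i(s)+\CC\tau H(\beta D_i(s))\le\CC b_i(s)$. So $b_i$ is comparable to $b_i(t)$ on this interval. In the same way, $B_i\ge\cc\tau b_i(t)$ on $[t-3\tau,t]$, and $B_i$ is comparable to $B_i(t)$ there. Hence $S_i\ge\cc\tau B_i(t)$ on $[t-2\tau,t]$. The arguments for $b_i$ and $S_i$ involve only the four Wiener processes that define $\tau_i$, so they hold with $\tau_i$ in place of $\tau$.

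Finally, for $s\in[t-2\tau,t]$, Gronwall's inequality gives $\bar S(t)\le\CC\bar S(s)+\CC\tau\sum_jB_j(t)\le\CC\bar S(s)$. Integrating the term $\eta Q\bar S$ gives the last bound. \qed

Fix a unit vector $v\in\Real^4$. Let $r_\varepsilon(T)$ be the likelihood ratio of the path on $[0,T]$, given $x(0)$, between $\theta_*+\varepsilon v$ and $\theta_*$. Put
$$M(s,t)=\sum_k\frac1{\sigma_k}\int_s^t\partial_v\Big(\frac{p_k}{x_k}-\gamma_k\Big)\sd W_k,\qquad M(T)=M(0,T),$$
where the derivative is taken in $\theta$ at $\theta_*$.

\begin{lemma}\label{lmSmooth}
A.\ref{A3} holds. For every $p\ge1$ and all sufficiently small $|\varepsilon|$, uniformly in $T$,
\begin{equation}\label{eqTaylor}
\Big\|\mbE\big[\,|r_\varepsilon(T)-1-\varepsilon M(T)|\ \big|\ x(0)\big]\Big\|_p\le\CC_p\varepsilon^2(1+T)^2.
\end{equation}
The stationary law of the path on $[0,T]$ is differentiable at $\theta_*$ in total variation. Its derivative in direction $v$ has density $g(x(0))+M(T)$ with respect to $\mbP$, where
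\begin{equation}\label{eqg}
g(x(0))=\sum_{j\ge0}\mbE[M(-(j+1)\Delta,-j\Delta)|x(0)].
\end{equation}
The terms of this series decay exponentially in every $L^p$.
\end{lemma}

\prf Let $\delta>0$. For $\theta$ near $\theta_*$, the first two $\theta$-derivatives of $H(x)$ and $H(\beta x)$ are at most $\CC_\delta(1+x)^\delta$ times the value of the function at $\theta_*$. By Lemma \ref{lmRatio}, the first two derivatives of $p_k/x_k-\gamma_k$ are bounded by $\CC_\delta\tau^{-1}(1+|x|)^\delta$. This belongs to any given $L^p$ if $\delta$ is small. Write $r=r_\varepsilon(T)$, $M=M(T)$ and $X=\log r$. Girsanov's formula and the Burkholder inequality give
$$\|X-\varepsilon M\|_p\le\CC_p\varepsilon^2(1+T),\qquad\|X\|_p\le\CC_p|\varepsilon|(1+T).$$
The variable $r-1-\varepsilon M$ has conditional mean zero and is at least $X-\varepsilon M$. So its conditional absolute mean is at most $2\mbE[\,|X-\varepsilon M|\,|x(0)]$, which gives \eqref{eqTaylor}.

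Next, $\mbE X=-\varepsilon^2\mbE M^2/2+O(\varepsilon^3)$ and $\mbE X^2=\varepsilon^2\mbE M^2+O(\varepsilon^3)$. The exponential dominates its cubic Taylor polynomial, so
$$\mbE(\sqrt r-1)^2=2-2\mbE e^{X/2}\le\varepsilon^2\mbE M^2/4+O(|\varepsilon|^3).$$
As $(\sqrt r-1)/\varepsilon\to M/2$ in probability, the convergence holds in $L^2$. The estimates are uniform in $v$, so the law of the path is DQM. By (F1), A.\ref{A3} holds.

For $\theta=\theta_*+\varepsilon v$ we have
$$\frac{\pi_\theta-\pi}\varepsilon=\sum_{j\ge0}\mu_\varepsilon\mK_\theta^j,\qquad\mu_\varepsilon=\frac{\pi(\mK_\theta-\mK_{\theta_*})}\varepsilon.$$
The signed measure $\mu_\varepsilon$ has mass zero and converges in total variation to $\mbE[M(\Delta);x(\Delta)\in\cdot\,]$. Writing $r-1=(\sqrt r-1)(\sqrt r+1)$ and using the Cauchy--Schwarz inequality and Lemma \ref{lmErg}, we get $|\mu_\varepsilon|(V)\le\CC$. Hence $\|\mu_\varepsilon\mK_\theta^j\|\le\CC e^{-\cc j}$ and we may pass to the limit term by term. This gives \eqref{eqg}, with exponential decay in $L^1$. The terms are bounded in every $L^p$, so interpolation gives the decay in $L^p$. The product rule gives the derivative of the law of the path. \qed

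We call $\theta\in\Theta$ \emph{equivalent} to $\theta_*$ if the stationary laws of $(\by_n)$ agree. We call $v$ a \emph{null direction} if all finite-dimensional stationary laws of $(\by_n)$ have zero derivative at $\theta_*$ in direction $v$. Gaussian convolution is injective on finite signed measures, so both notions are unchanged if $\by_n$ is replaced by $(a_i(n\Delta))_{i\le N}$. In particular, for a null direction,
\begin{equation}\label{eqNull}
\mbE\big[(g(x(0))+M(T))F\big]=0
\end{equation}
for every bounded function $F$ of the values $a_i(n\Delta)$ with $0\le n\Delta\le T$.

\subsection{Spontaneous knockout experiments}

For a production rate $p(\cdot)$, let
$$\mA_i[p](t)=\int_{-\infty}^tG_{a_i}(s,t)p(s)\sd s$$
be the resulting level of $a_i$. Similarly, let $\mC_i[p]$ be the level of $C_i$ when the production rate of $c_i$ is $p$. Both operators are linear and positive. Put $Z_i=\mA_i[1]$ and $\Gamma_i=\mC_i[1]$.

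The process $Z_i$ solves $\sd Z=(1-Z)\sd t+\sigma_aZ\sd W$. Being a stationary scalar diffusion, it is reversible. Its density is proportional to $z^{-q-1}e^{-2/(\sigma_a^2z)}$, where $q=1+2/\sigma_a^2>1$. Since $C_i\le(\alpha+\kappa)\Gamma_i$,
\begin{equation}\label{eqSandwich}
\mA_i[H((\alpha+\kappa)\Gamma_i)]\le a_i\le300Z_i.
\end{equation}
Given $W_{a_i}$, the left hand side is $Z_i$ times a variable in $[0,300]$ whose mean is at least some $2\cc_0>0$, uniformly on $\Theta$. It therefore exceeds $\cc_0Z_i$ with conditional probability at least $\cc_0/300$.

From here on $n$ is a large real number. We condition on the events
$${\rm Hi}_i(u)=\{\cc_0e^u\le a_i(0)\le600e^u\},\qquad{\rm Lo}(n)=\{a_1(0)\le e^{-n}\}.$$
The next lemma shows that, although they are rare, they hardly disturb the rest of the network.

\begin{lemma}\label{lmCond}
Consider the stationary model with parameter $\theta\in\Theta$. There is an unbounded set $\mathcal N$, depending only on $\sfm$, with the following property. Let $0\le u_i=O(n)$, and let $E$ be either $\bigcap_{i\ge1}{\rm Hi}_i(u_i)$, or ${\rm Lo}(n)\cap\bigcap_{i\ge2}{\rm Hi}_i(u_i)$ with $n\in\mathcal N$.
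\begin{itemize}
\item[(a)] There is an event $E^+\supset E$ with $\mbP(E)\ge\cc\mbP(E^+)\ge e^{-\CC n}$ that depends only on the $W_{a_i}$ and, in the second case, on $W_{c_1}$ and $W_{C_1}$.
\item[(b)] Given $E$, the values at time $0$ of $b_i,B_i,S_i$ in all cells, and of $c_i,C_i$ in the high cells, have bounded means. If $\beta>0$, then $\mbE[D_i(0)|E]\le\CC e^{u_i}$ in the high cells.
\item[(c)] In the second case, $\mbP(C_1(0)<e^{n/10}|E)\le\CC e^{-n}$ and, if $\beta>0$, $\mbE[D_1(0)|E]\le\CC$.
\end{itemize}
\end{lemma}

\prf In the first case take $E^+=\bigcap_i\{Z_i(0)\ge\cc_0e^{u_i}/300\}$. Because of the power-law density of $Z_i$, its probability is comparable to that of $\bigcap_i\{e^{u_i}\le Z_i(0)\le2e^{u_i}\}$. Given the latter event, $E$ has probability at least $(\cc_0/300)^N$, by \eqref{eqSandwich} and the independence of the $\Gamma_i$.

For the low cell, let $\xi=\mA_1[1\wedge\Gamma_1^{-\sfm}](0)$ and let $\mG$ be generated by $W_{a_1},W_{c_1},W_{C_1}$. By \eqref{eqSandwich}, $a_1(0)\ge\cc_1\xi$. We need a converse bound.

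The production of $c_1$ is at least $\cc\tau_1$. Indeed, $H(B_1)\ge\alpha/2$ if $B_1\le1$, and otherwise $S_1\ge\cc\tau_1$ by Lemma \ref{lmRatio}. So $C_1\ge\cc\,\mC_1[\tau_1]$, and Jensen's inequality gives
$$a_1(0)\le\xi':=\CC\,\mA_1\Big[(1\wedge\Gamma_1^{-\sfm})\frac{\mC_1[\tau_1^{-\sfm}]}{\Gamma_1}\Big](0).$$
As $\tau_1$ is independent of $\mG$, we have $\mbE[\xi'|\mG]\le\CC\xi$. Hence $\mbP(\xi'\le\CC_1\xi|\mG)\ge1/2$. The constants $\cc_1<\CC_1$ do not depend on $\theta$.

Next, $\mbP(\xi\le e^{-n})\ge e^{-\CC n}$. To see this, require that $\Gamma_1(-n)\ge1$, that $Z_1(-n)\le1$ and that, for $-n\le s\le0$,
$$|\log G_{C_1}(-n,s)-(s+n)|\le1,\qquad|\log G_{a_1}(-n,s)+2(s+n)|\le1.$$
This event has probability at least $e^{-\CC n}$, and on it $\xi\le\CC e^{-n}$. Consequently there is a constant $\CC$ such that
$$\mbP(\xi\le e^{-n}/\cc_1)\le\CC\,\mbP(\xi\le e^{-n}/\CC_1)$$
for all $n$ in an unbounded set $\mathcal N$. Otherwise the distribution function of $\xi$ would vanish at zero faster than any power.

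In the second case, replace the factor of cell 1 in $E^+$ by $\{\xi\le e^{-n}/\cc_1\}$. The event $\{\xi\le e^{-n}/\CC_1,\ \xi'\le\CC_1\xi\}$ implies ${\rm Lo}(n)$, has comparable probability and depends only on the Wiener processes of cell 1. This proves (a).

For the first claim in (b), replace the mRNA productions by their upper bounds. This dominates the listed coordinates by integrable variables that are independent of $E^+$. For $D_i$ we have
$$\mbE[D_i(0)|E]\le\CC\int_0^\infty e^{-\beta s}\,\mbE[Z_i(-s)|E^+]\,\sd s.$$
In a high cell, reversibility gives $\mbE[Z_i(-s)|Z_i(0)]\le1+Z_i(0)$, and $\mbE[Z_i(0)|E^+]\le\CC e^{u_i}$ because $q>1$.

In the low cell, given $\Gamma_1$, both $Z_1(-s)$ and $\xi$ are limits of increasing functions of independent increments of $W_{a_1}$. They are therefore associated \cite{EPW}, and $\mbE[Z_1(-s)|E^+]\le\mbE Z_1(-s)=1$.

Finally, if $a_1(0)\le e^{-n}$ and $C_1(0)<e^{n/10}$, then $\tau(0)\le\CC e^{-n/2}$ by Lemma \ref{lmRatio}. This has probability at most $\CC\exp(-\cc e^{n/2})$, which completes (c). \qed

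We consider two \emph{knockout networks}.
\begin{itemize}
\item In network I, the production of every $b_i$ is set to $0$.
\item In network II, the production of $b_1$ is set to $\alpha$ and that of every other $b_i$ to $0$.
\end{itemize}
Neither network has a feedback loop through the genes, and in neither does $a_2$ depend on $\beta$. Stars denote their stationary solutions, and $a^*=a_2^*$. For a bounded Lipschitz function $\varphi$, let
$$\Phi_{\rm I}(\theta),\ \Phi_{\rm II}(\theta)\quad\mbox{be the values of}\quad\mbE\varphi(a^*(0),a^*(\Delta))$$
in the two networks. These quantities can be recovered from passive observations.

\begin{lemma}\label{lmKO}
\begin{itemize}
\item[(a)] If $\theta$ is equivalent to $\theta_*$ and $0<\beta\le\beta_*$, then $\Phi_{\rm I}(\theta)=\Phi_{\rm I}(\theta_*)$. If also $\sfm=\sfm_*$, then $\Phi_{\rm II}(\theta)=\Phi_{\rm II}(\theta_*)$.
\item[(b)] If $v$ is a null direction and $\Phi$ is $\Phi_{\rm I}$ or $\Phi_{\rm II}$, then $\Phi(\theta_*+\varepsilon v)-\Phi(\theta_*)=o(\varepsilon)$ along a sequence $\varepsilon\downarrow0$.
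\end{itemize}
\end{lemma}

\prf Choose $\varsigma$ with $1/\rho_a<\varsigma<1/\rho_A(\beta_*)$. For network I, take $u=n$ and $E=\bigcap_i{\rm Hi}_i(u)$. For network II, take $n\in\mathcal N$, $u=n/(30\varsigma\rho_C)$ and $E={\rm Lo}(n)\cap\bigcap_{i\ge2}{\rm Hi}_i(u)$. Let $T=\varsigma u+O(1)$ be a multiple of $\Delta$, and let $F=\varphi(a_2(T),a_2(T+\Delta))$.

Start from one of the conditional laws of Lemma \ref{lmCond}, and run the dynamics with a parameter $\theta$ such that $\beta>0$ and $\varsigma\rho_A(\beta)<1$. We claim that, locally uniformly in $\theta$,
\begin{equation}\label{eqKO}
\mbE\Big[\,\big|\mbE_\theta[F|x(0)]-\Phi(\theta)\big|\ \Big|\ E\Big]\le\CC e^{-\cc n}.
\end{equation}

Let $e(t)$ be the sum over the cells of the absolute difference between $H(\beta D_i(t))$ and the value that replaces it in the knockout network. In a high cell, for $t\ge1$,
\begin{equation}\label{eqDlow}
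D_i(t)\ge G_{D_i}(0,t)\,a_i(0)\int_0^1\frac{G_{a_i}(0,s)}{G_{D_i}(0,s)}\sd s.
\end{equation}
Since $\varsigma\rho_A(\beta)<1$, a Gaussian tail bound shows that $H(\beta D_i(t))$ has mean at most $\CC e^{-\cc n}$ for $1\le t\le T+\Delta$.

In the low cell, $C_1(t)\ge G_{C_1}(0,t)C_1(0)$ and $\rho_CT\le n/30+O(1)$. By Lemma \ref{lmCond}(c), $H(C_1(t))$, and hence $a_1(t)$, has mean at most $\CC e^{-\cc n}$ on $[0,T+\Delta]$. So $D_1(t)$ has mean at most $\CC(e^{-\beta t}+e^{-\cc n})$, while $\alpha-H(\beta D_1)\le\CC D_1$. In both cases, $e(t)$ has mean at most $\CC(e^{-\cc t}+e^{-\cc n})$.

Run the knockout network with the same Wiener processes after time $0$, from an independent stationary initial state. Let $d(t)$ be the sum of the absolute differences between the two systems in the coordinates $b_i,B_i,S_i$ (all $i$), $c_2$, $C_2$ and $a_2$, where we first subtract $G_{a_2}(0,t)(a_2(0)-a^*(0))$ from $a_2(t)$. The productions are Lipschitz. So, by \eqref{eqVoC}, the conditional means of these differences are bounded by the solution of a stable linear cascade with input $e$. If $\mH_s$ denotes the past at time $s\ge0$, this reads
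\begin{equation}\label{eqCascade}
\mbE[d(t)|\mH_s]\le\CC e^{-\cc(t-s)}d(s)+\CC\int_s^te^{-\cc(t-s')}\mbE[e(s')|\mH_s]\sd s'.
\end{equation}
By Lemma \ref{lmCond}(b), $d(0)$ has bounded mean. Hence $d(T)$ and $d(T+\Delta)$ have means at most $\CC e^{-\cc n}$. Since $\varsigma\rho_a>1$, the subtracted term is at most $e^{-\cc n}$ at these times, except with probability $\CC e^{-\cc n}$. This proves \eqref{eqKO}.

The number $\mbE[F|E]$ is determined by the stationary law of the observations, so (a) follows.

For (b), fix the exponent $\cc$ in \eqref{eqKO}. As $g\in L^p$ for all $p$ and $\mbP(E)\ge e^{-\CC n}$, H\"older's inequality gives $\mbE[g^2|E]\le e^{o(n)}$. By \eqref{eqNull}, $\mbE[g|E]=0$ and
$$\mbE[FM(T)|E]=-\mbE\big[g\,(\mbE[F|x(0)]-\Phi(\theta_*))\,\big|\,E\big].$$
This tends to zero, by \eqref{eqKO} and the Cauchy--Schwarz inequality. Using \eqref{eqKO} at both parameter values, and then \eqref{eqTaylor} with H\"older's inequality, we get
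\begin{align*}
\Phi(\theta_*+\varepsilon v)-\Phi(\theta_*)&=\mbE[F(r_\varepsilon(T+\Delta)-1)|E]+O(e^{-\cc n})\\
&=\varepsilon\mbE[FM(T+\Delta)|E]+O(\varepsilon^2n^2e^{\CC n/p})+O(e^{-\cc n}).
\end{align*}
Here, and in the preceding identity, $M$ is run up to the last time $T+\Delta$ on which $F$ depends. Take $\varepsilon=e^{-\cc n/2}$ and $p$ large. \qed

\subsection{Identifiability}

Network I determines $\alpha$ and $\sfm$. The reason is that the probability of an abrupt fall of $a^*$ reveals the Laplace transform of its production rate.

\begin{lemma}\label{lmDescent}
If $\Phi_{\rm I}(\theta)=\Phi_{\rm I}(\theta_*)$ for all smooth bounded $\varphi$ with bounded derivatives, then $(\alpha,\sfm)=(\alpha_*,\sfm_*)$. For such $\varphi$ the function $\Phi_{\rm I}$ is differentiable. If $\partial_v\Phi_{\rm I}(\theta_*)=0$ for all of them, then $v_\alpha=v_\sfm=0$.
\end{lemma}

\prf We drop the star and the cell index. In network I, $a=\mA[u]$ with $u=H(\alpha\Gamma)$, and $\Gamma$ is independent of $W_a$. A dot denotes $\partial_v$. Both $u$ and $\dot u$ are bounded, so $a+|\dot a|\le\CC Z$ and $\Phi_{\rm I}$ is differentiable.

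{\it Step 1: the probability of a fall.} The variable $L=-\log G_a(0,\Delta)$ is Gaussian with variance $\sigma_a^2\Delta$. We can write $\log G_a(\Delta-t,\Delta)=-Lt/\Delta+w(t)$, where $w$ is a scaled Brownian bridge independent of $L$. Let $\bar w=\max|w|$. Then
$$a(\Delta)=a(0)e^{-L}+Y(L),\qquad Y(L)=\int_0^\Delta e^{-Lt/\Delta+w(t)}u(\Delta-t)\sd t.$$
Let $z$ range over a compact subset of $(0,\infty)$. We have $a(\Delta)\le z$ exactly when $L\ge L_1$, where
$$ze^{L_0-L_1}+Y(L_1)=z,\qquad L_0=\log(a(0)/z)<L_1.$$
Let ${\sf h}$ be the hazard rate of $L$. It has a bounded derivative, and ${\sf h}(t)\sim t/(\sigma_a^2\Delta)$ as $t\to\infty$. Given $(a(0),\Gamma,w)$, the ratio of the probabilities of $L\ge L_1$ and $L\ge L_0$ is
$$k_z=\exp\Big(-\int_{L_0}^{L_1}{\sf h}\Big)\in[0,1].$$
As $L_0\to\infty$, we have $L_1Y(L_1)\to\Delta u(\Delta)$, and so $L_1-L_0=-\log(1-Y/z)\sim\Delta u(\Delta)/(zL_0)$. With $s=1/(\sigma_a^2z)$, it follows that
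\begin{equation}\label{eqk}
k_z\to e^{-su(\Delta)}.
\end{equation}

We also need the derivative of $k_z$. Evaluate $Y$, $Y_1=-Y'$ and $\dot Y$ (the integral with $\dot u$ in place of $u$) at $L_1$, and put $Y_0=z-Y>0$. Implicit differentiation gives $\dot L_1=(Y_0\dot L_0+\dot Y)/(Y_0+Y_1)$, whence
\begin{equation}\label{eqkdot}
\dot k_z=-\frac{k_z{\sf h}(L_1)\dot Y}{Y_0+Y_1}+k_z\dot L_0\Big({\sf h}(L_0)-{\sf h}(L_1)+\frac{{\sf h}(L_1)Y_1}{Y_0+Y_1}\Big).
\end{equation}
For $L_0\ge1$ we have $|\dot Y|\le\CC e^{\bar w}/L_1$ and $Y_1\le\CC e^{\bar w}/L_1^2$. The integrand of $Y$ is at most $\alpha e^{\bar w}$, so $Y_1\ge\cc e^{-\bar w}Y^2$, and thus $Y_0+Y_1\ge\cc e^{-\bar w}$. Also $k_z(L_1-L_0)\le\CC/L_0$. Therefore the first term in \eqref{eqkdot} is bounded by $\CC e^{2\bar w}$ and tends to $-s\dot u(\Delta)e^{-su(\Delta)}$. The second is at most $\CC e^{2\bar w}|\dot L_0|/L_0$ in absolute value.

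{\it Step 2: averaging over a high starting level.} Let $\chi$ and $\omega$ be smooth with compact support in $(0,\infty)$, with $0\le\omega\le1$ and $\omega=1$ on $[\cc_0,600]$. Put $\omega_n=\omega(e^{-n}a(0))$ and
$$\Omega_n(\theta)=\mbE\omega_n,\qquad\Psi_n(\theta)=\mbE\Big[\omega_n\int\chi(z)k_z\sd z\Big].$$
Both are of the form $\Phi_{\rm I}$ with an admissible $\varphi$. For $\Psi_n$, take
$$\varphi(a_0,a_1)=\omega(e^{-n}a_0)\int_{a_1}^\infty\frac{\chi(z)\,\sd z}{\mbP(L\ge\log(a_0/z))}.$$
As in Lemma \ref{lmCond}, $\Omega_n\ge\cc e^{-qn}$. The variables $\omega_n$, $|\dot\omega_n|$ and $\omega_n|\dot L_0|$ are bounded by
$$X_n=\CC e^{-n}Z(0)\,\mbI\{Z(0)\ge\cc e^n\},$$
which has mean $O(e^{-qn})$ and is independent of $(\Gamma,w)$. So in $\Psi_n$ and $\dot\Psi_n$ we may replace $k_z$ and $\dot k_z$ by the limits found in Step 1, at a cost $o(e^{-qn})$.

These limits are bounded functions of $\Gamma(\Delta)$. We show that any such function $F$ is asymptotically uncorrelated with the weights $\omega_n$ and $\dot\omega_n$. Fix $t>0$. The contributions of $[-t,0]$ to the integrals $a(0)$ and $\dot a(0)$ have moments of all orders. Separating the cases where they are below and above $e^{n/2}$, we see that deleting them changes the weights by $o(e^{-qn})$ in $L^1$. The modified weights are still bounded by $X_n$, and they depend on $\Gamma$ only before time $-t$. Their covariance with $F$ is thus at most
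$$\mbE X_n\cdot\mbE\big|\mbE[F|\Gamma(t'),t'\le-t]-\mbE F\big|.$$
The last factor vanishes as $t\to\infty$, by the zero--one law for the Wiener increments that drive $\Gamma$.

Let $J(\theta)=\int\chi(z)\,\mbE e^{-u(0)/(\sigma_a^2z)}\sd z$. We have shown that
$$\Psi_n=\Omega_nJ+o(\Omega_n),\qquad\dot\Psi_n=\dot\Omega_nJ+\Omega_n\dot J+o(\Omega_n).$$

{\it Step 3: conclusion.} In the first case of the lemma, $J(\theta)=J(\theta_*)$ for all $\chi$. So $u(0)$ has the same Laplace transform, and the same law, under both parameters. The law of $\Gamma(0)$ does not depend on $\theta$ and has a positive density on $(0,\infty)$, by Girsanov's theorem. As $u$ is a continuous, strictly decreasing function of $\Gamma$, this function is the same for both parameters. Now
$$1/u=1/\alpha+\alpha^{\sfm-1}\Gamma^\sfm$$
determines $\alpha$ and $\sfm$.

In the second case, $\mbE[\dot ue^{-su}]=0$ for all $s>0$. Hence $\mbE[\dot u|u]=0$ and, since $u$ determines $\Gamma$, $\dot u=0$ identically. Letting $\Gamma\to0$ in the derivative of the last display gives $v_\alpha=0$, and then $v_\sfm=0$. \qed

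The parameter $\beta$ is revealed by the time at which a knockout ends. We let cell 1 recover while the other cells are still knocked out, and use cell 2 as a detector.

Write $\rho=\rho_A(\beta_*)$ and fix $1<\lambda<\rho_a/\rho$. For $z\ge0$, let $T$ be a multiple of $\Delta$, and define
\begin{gather*}
E={\rm Hi}_1(n)\cap\bigcap_{i\ge2}{\rm Hi}_i(\lambda n),\qquad T=\frac n\rho-z\sqrt n+O(1),\\
T'=\frac n\rho-n^{3/4},\qquad\zeta=-\frac{\sigma_AW_{D_1}(T')}{\rho\sqrt n}.
\end{gather*}
The variable $\zeta$ is a centred Gaussian, independent of $x(0)$, and its variance tends to $\sigma_A^2/\rho^3$. Let $P_z=\lim_n\mbP(\zeta>z)>0$. Let $\phi(a)=a/(1+a)$, and couple the model with network I as in the proof of Lemma \ref{lmKO}.

\begin{lemma}\label{lmRelease}
Under $\mbP(\cdot|E)$, we have $\phi(a^*(T))-\phi(a_2(T))=\psi+o_P(1)$, where $\psi\in[0,1]$ and
$$\mbE[\psi\mbI\{\zeta\le z\}|E]\to0,\qquad\liminf_n\mbE[\psi\mbI\{\zeta>z\}|E]\ge\cc_2P_z.$$
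The constant $\cc_2>0$ does not depend on $z$.
\end{lemma}

\prf The limit of $T/(\lambda n)$ lies strictly between $1/\rho_a$ and $1/\rho$. As in Lemma \ref{lmKO}, in the cells $i\ge2$ the variables $H(\beta D_i(t))$ and $B_i(t)$ have means at most $\CC(e^{-\cc t}+e^{-\cc n})$ on $[0,T]$, and $G_{a_2}(0,T)a_2(0)=o_P(1)$.

Let $(\hat c,\hat C,\hat a)$ solve the equations for $(c_2,C_2,a_2)$ from the starred initial values, with $H(B_2)$ replaced by $\alpha$ and with the true $S_2$. Then $a_2(T)-\hat a(T)=o_P(1)$, and $\hat c\ge c_2^*$, $\hat C\ge C_2^*$, $\hat a\le a^*$. We take $\psi=\phi(a^*(T))-\phi(\hat a(T))$.

By \eqref{eqVoC}, $a_1(t)=G_{a_1}(0,t)a_1(0)+a'(t)$ and
\begin{equation}\label{eqDsplit}
D_1(t)=G_{D_1}(0,t)\Big[D_1(0)+a_1(0)\int_0^t\frac{G_{a_1}(0,s)}{G_{D_1}(0,s)}\sd s\Big]+D'(t),
\end{equation}
where the parts $a',D'\ge0$ that are produced after time $0$ have bounded means. The integral converges as $t\to\infty$, because $\rho<\rho_a$. By Lemma \ref{lmCond}(b), the bracket is $e^{n+O_P(1)}$ for $t\ge1$. For each fixed $s$, the logarithm of the first term of \eqref{eqDsplit} at time $T-s$ is therefore
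$$\rho\sqrt n\,(z-\zeta+o_P(1)).$$

On $\{\zeta\le z\}$ it follows that $H(\beta D_1(T-s))=o_P(1)$. This event is known at time $T'$. So \eqref{eqCascade} on $[T',T]$ and dominated convergence give the first limit.

On $\{\zeta>z\}$, the terms of $a_1(T-1)$ and $D_1(T-1)$ that come from time $0$ are $o_P(1)$. Given $\mH_{T'}$, the values of $a',D',c_2^*,C_2^*,a^*$ at time $T-1$ have conditional means at most $\CC+o_P(1)$. Hence, with probability at least $P_z/2+o(1)$, we have $\zeta>z$ and the five variables $a_1,D_1,c_2^*,C_2^*,a^*$ are at most $\CC$ at time $T-1$. Here $\CC$ does not depend on $z$.

Require also that all Wiener increments within $[T-1,T]$ are at most one in absolute value. This is an independent event of fixed positive probability. The five variables then stay bounded on $[T-1,T]$. By \eqref{eqVoC}, at time $T-1+t$ with $t\in[0,1]$ we obtain in turn
$$b_1\ge\cc t,\quad B_1\ge\cc t^2,\quad S_1\ge\cc t^3,\quad S_2\ge\cc t^4,\quad\hat c-c_2^*\ge\cc t^5,\quad\hat C-C_2^*\ge\cc t^6.$$
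The fourth bound uses $Q_*>0$. Since $H$ is strictly decreasing and $C_2^*$ is bounded, $a^*(T)-\hat a(T)\ge\cc$. As $a^*(T)$ is bounded, $\psi\ge\cc$. \qed

\begin{theorem}\label{thId}
Consider the model of Section \ref{sModel}, with $N\ge2$, $\Delta>0$, known positive constants and $\sigma_A\le\sigma_a$. For every $\theta_*\in\sS$, no other point of $\bar\sS$ is equivalent to $\theta_*$, and there is no null direction at $\theta_*$.
\end{theorem}

\prf {\it Step 1: network II determines $Q$.} Fix $\alpha$ and $\sfm$, and take $\varphi(a_0,a_1)=\phi(a_0)$. In network II, $B_1^*>0$ does not depend on $Q$, and
$$a^*=\mA_2\Big[H\Big(\alpha\Gamma_2+\kappa\,\mC_2\Big[\frac{S_2^*}{1+S_2^*}\Big]\Big)\Big].$$
The vector $S^*$ is obtained by iterating the positive linear equations \eqref{eqVoC}, so it increases with $Q$. Raising $Q$ by $\varepsilon$ raises $S_2^*(t)$ by at least $\varepsilon\eta\int_{-\infty}^tG_{S_2}(s,t)\bar S^*(s)\sd s>0$. Thus $\Phi_{\rm II}$ is strictly decreasing in $Q\in[0,1]$. Since $H'<0$ and $\phi'>0$, Fatou's lemma at each integration gives
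\begin{equation}\label{eqQ}
\liminf_{\varepsilon\downarrow0}\frac{\Phi_{\rm II}(Q)-\Phi_{\rm II}(Q+\varepsilon)}\varepsilon>0.
\end{equation}

{\it Step 2: equivalent parameters.} Let $\theta$ be equivalent to $\theta_*$. We first show that $0<\beta\le\beta_*$. Suppose not. Put $\rho'=\rho_A(\beta)$ if $\beta>\beta_*$, and $\rho'=\rho_a$ if $\beta=0$. Then $\rho<\rho'\le\rho_a$. In the setting of Lemma \ref{lmRelease}, choose $\lambda$ and $t_0$ with $\lambda/\rho'<t_0<1/\rho$.

Under $\theta$, and given $E$, all coordinates other than the $D_i$ are bounded in probability at time $t_0n$, by Lemma \ref{lmCond}(b) and because $t_0\rho_a>\lambda$. If $\beta>0$, so are the $D_i$. Indeed, in the decomposition \eqref{eqDsplit} for cell $i$, the first term is at most $\exp(\lambda n-\rho't_0n+o_P(n))$. If $\beta=0$, the $D_i$ do not affect the other coordinates and can be reset to one. By Lemma \ref{lmErg}, $\mbE[\phi(a_2(T))|E]$ converges to its stationary value, whatever $z$ is.

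Under $\theta_*$, however, Lemma \ref{lmRelease} shows that $\mbE\phi(a^*(0))-\mbE[\phi(a_2(T))|E]$ has lower limit at least $\cc_2/2$ for $z=0$, and upper limit at most $P_z$ for every $z$. Since $P_z\to0$, this is a contradiction.

Thus $0<\beta\le\beta_*$. Lemmas \ref{lmKO}(a) and \ref{lmDescent} give $(\alpha,\sfm)=(\alpha_*,\sfm_*)$. Then Lemma \ref{lmKO}(a) and Step 1 give $Q=Q_*$. In particular $\theta\in\sS$, and exchanging the roles of $\theta$ and $\theta_*$ gives $\beta=\beta_*$.

{\it Step 3: null directions.} Let $v$ be null, with its sign chosen so that $v_Q\ge0$. Lemmas \ref{lmKO}(b) and \ref{lmDescent} give $v_\alpha=v_\sfm=0$. Lemma \ref{lmKO}(b) and \eqref{eqQ} then give $v_Q=0$. It remains to exclude the direction of $\beta$. For this direction,
$$\sd M=-\frac1{\sigma_A}\sum_i\sd W_{D_i}+\sum_i\vartheta_i\,\sd W_{b_i},\qquad|\vartheta_i|\le\CC\frac{H(\beta D_i)}{b_i}\le\frac\CC{\tau_i}.$$

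We work in the setting of Lemma \ref{lmRelease}. The event $E^+$ depends only on the $W_{a_i}$. So $M$ is still a martingale given $E^+$, and the $\tau_i$ are independent of $E^+$. Hence $\mbE[M(s,t)^2|E]\le\CC(t-s)$ for all $s<t$.

Split the series \eqref{eqg} at $j=\lceil\CC'n\rceil$. As $E$ is a function of $x(0)$, Jensen's inequality shows that the first part has second moment $O(n)$ given $E$. The rest is negligible if $\CC'$ is large, because $\mbP(E)\ge e^{-\CC n}$. Thus $\mbE[g^2|E]\le\CC n$. We can therefore write
$$\frac{g(x(0))+M(T)}{\sqrt n}=\frac\rho{\sigma_A^2}\zeta+X,$$
where $X$ is bounded in $L^2$ given $E$. We claim that, with $\CC$ independent of $z$,
\begin{equation}\label{eqX}
\limsup_n\mbE[\,|X|\,\mbI\{\zeta>z\}|E]\le\CC P_z.
\end{equation}
The terms involving $g$, the $W_{D_i}$ with $i\ge2$, and $W_{D_1}(T)-W_{D_1}(T')$ are independent of $\zeta$, so they obey this bound. The integrals with respect to $W_{b_i}$ remain martingales when we also condition on $W_{D_1}$. Therefore
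$$\frac1n\mbE\Big[\Big(\int_0^T\vartheta_i\sd W_{b_i}\Big)^2\mbI\{\zeta>z\}\Big|E\Big]\le\frac\CC n\mbE\Big[\mbI\{\zeta>z\}\int_0^T\tau_i^{-2}\sd t\Big]\le\CC P_z+o(1),$$
by the $L^1$ ergodic theorem. The Cauchy--Schwarz inequality completes the proof of \eqref{eqX}.

By \eqref{eqNull}, $\mbE[g|E]=0$ and $\mbE[(g+M(T))\phi(a_2(T))|E]=0$. We also have $\mbE[(g+M(T))\phi(a^*(T))|E]=0$. This is because $a^*(T)$ is independent of $x(0)$, and $M$ remains a martingale when we condition on the starred initial state and on $W_{a_2},W_{c_2},W_{C_2}$, which determine $a^*$. Subtract the two identities and divide by $\sqrt n$. Lemma \ref{lmRelease}, the $L^2$ bounds and \eqref{eqX} give
$$0=\lim_n\mbE\Big[\Big(\frac\rho{\sigma_A^2}\zeta+X\Big)\psi\,\mbI\{\zeta>z\}\Big|E\Big]\ge\Big(\frac{\rho\,\cc_2z}{\sigma_A^2}-\CC\Big)P_z.$$
This is false for large $z$. \qed

\subsection{Asymptotic convergence of the posterior}

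We can now state the main result on the multicellular clock.

\begin{theorem}\label{thMain}
Let the data be generated by \eqref{eqSDE}, \eqref{eqS} and \eqref{eqObs} with $\theta_*\in\sS$, $N\ge2$, $\Delta>0$ and $\sigma_y>0$. Assume that the other constants are known and positive, that $\sigma_A\le\sigma_a$, and that the initial law and the prior are as in Section \ref{sModel}. Then the model is locally asymptotically normal at $\theta_*$, with a positive definite information matrix $\bI$. As $R\to\infty$,
$$\big\|p_\by-N(\hat\theta_R,\bI^{-1}/R)\big\|\to0\ \mbox{ in probability},\qquad\sqrt R(\hat\theta_R-\theta_*)\to N(0,\bI^{-1})\ \mbox{ in law}.$$
In particular, the posterior mean attains the H\'ajek--Le Cam bound on the asymptotic covariance of regular estimators.
\end{theorem}

\prf A.\ref{A2} holds for Gaussian noise. A.\ref{A1}, A.\ref{A3} and A.\ref{A4} hold by Lemmas \ref{lmErg} and \ref{lmSmooth}. It remains to verify A.\ref{A5}.

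The stationary mean of a bounded function of finitely many observations is continuous on $\Theta$ and differentiable at $\theta_*$, by the same lemmas. There is no null direction, so the gradients of these means span $\Real^4$. Four such functions therefore give the inequality of A.\ref{A5} in an open neighbourhood of $\theta_*$.

By Theorem \ref{thId}, each point outside this neighbourhood is separated from $\theta_*$ by some such function. By continuity and compactness, finitely many functions separate all these points uniformly. Collecting the functions into a vector gives A.\ref{A5}. Theorems \ref{thLAN} and \ref{thBvM} now apply. \qed

\begin{remark}\rm
The rare events serve only to prove that the model is identifiable and that $\bI$ is nonsingular. They are not an estimation procedure. For the noise levels of \cite{MMZ} they are extremely unlikely, and our proof gives no useful numerical lower bound on $\bI$.
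\end{remark}

\begin{remark}\rm
Theorem \ref{thMain} concerns the exact posterior for the stochastic differential equations, with data from the same equations. It does not cover the error of the Euler scheme used in \cite{MMZ}, or the simulations of that paper in which the data come from the noise-free system.
\end{remark}

\section{Conclusion}\label{sConclusion}

We have shown that, under the conditions of Section \ref{sModel}, one noisy reporter per cell determines the four unknown parameters of the stochastic multicellular clock, however sparse the sampling is. Three of them act on the reporter partly or wholly through hidden species, and the fourth is the coupling between cells. The posterior contracts at the parametric rate at every point of the parameter set and is asymptotically Gaussian. For data from the stochastic model, a flat likelihood of the kind reported in \cite{MMZ} must therefore disappear as the record grows.

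The statistical part of the argument applies beyond this network. For an ergodic state space model with positive observation densities and a regular initial law, differentiability of the fully observed model is enough for local asymptotic normality of the partially observed one. Quantitative bounds on the information, and identifiability when further kinetic constants are unknown, remain open.

\end{document}
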